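# A sharp threshold for joint segmentation and appearance estimation in the Ising–histogram model

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods of the GrabCut type learn two color histograms from the image that they are segmenting. We determine when this is possible for images drawn from the model behind their energy. The labels of $n$ pixels follow a ferromagnetic Ising model of bounded degree, and the two histograms are uniformly random over $K=\Theta(n)$ bins. We assume that the edge weights are fixed before the colors are drawn, and that the label correlations $c_{pq}$ are uniformly square summable, as they are on a subcritical grid. The critical number of bins is then
$$K_c=\tfrac16\sum_{p\ne q}c_{pq}^2 .$$
If $\lim K/K_c>1$, no method is asymptotically better than guessing, even when a user labels $o(n)$ prescribed pixels. If $\lim K/K_c<1$, an algorithm that knows the prior beats guessing by a constant margin, up to exchanging the two labels. It needs no user input and $n^{1+o(1)}$ operations. We obtain the threshold for a wider class of histogram priors, including all symmetric Dirichlet priors, and show that some restriction on the prior is necessary.

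## 1. Introduction

A segmentation method can be given its appearance models, fit them to user strokes [8], or estimate them together with the segmentation [20]. The last option asks least of the user. It is also circular, since the histograms are computed from the labels and the labels from the histograms.

Vicente, Kolmogorov and Rother [22] studied the resulting energy in order to tell failures of the optimizer from failures of the model. They certified global optimality on many images, found a bias that is strongest when bins are sparsely occupied, and observed that their method breaks down on camouflage images. Optimization alone cannot rule out a third cause of failure: the image may not contain enough information to learn the appearance.

This paper locates the point at which that happens. We draw the image from the probabilistic model underlying the energy, with edge weights fixed in advance and a number of bins proportional to the number of pixels. Three quantities matter:

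- the mean number $d$ of other pixels in the bin of a typical pixel;
- the mean squared contrast $v$ of a bin between foreground and background;
- the sum $B$ of the squared prior correlations between a typical label and all other labels.

Suppose that the correlations are uniformly square summable and that the contrast satisfies a variance inequality, which holds for symmetric Dirichlet priors. We prove that segmentation better than chance is impossible for $dv^2B<1$, and possible in almost linear time for $dv^2B>1$. With known histograms, chance can be beaten whenever $v>0$. The threshold is therefore caused by having to learn the appearance.

Under the same assumptions, the threshold also governs how much user input is needed. Below it, a constant advantage requires labels on a constant fraction of the pixels, if their positions are prescribed. Above it, $\lceil\sqrt{\log n}\rceil$ labels suffice, and they are needed only to decide which segment is the foreground. These results concern the best possible estimator. We do not claim that the minimizer of the energy attains the threshold.

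Sec. 2 defines the model, states the theorem and discusses earlier work. Sec. 3 proves an information inequality that remains valid on graphs with loops. Sec. 4 describes the neighborhood of a pixel. The two halves of the theorem are proved in sec. 5 and sec. 6. Sec. 7 treats pixel grids and the limits of the result.

## 2. Problem formulation

Let $(V,N)$ be a graph on $n$ pixels with finite weights $w_{pq}\ge0$. Pixel $p$ has label $x_p\in\{0,1\}$ and falls in bin $b_p\in\{1,\dots,K\}$. The energy studied in [22] is
$$E(\boldsymbol x,\theta^0,\theta^1)=\sum_{p}-\log\theta^{x_p}_{b_p}+\sum_{(p,q)\in N}w_{pq}|x_p-x_q|. \tag{1}$$
We use spins $\sigma_p=2x_p-1$ and write $\theta^-,\theta^+$ for $\theta^0,\theta^1$.

An image is generated in three steps. The labels are drawn with probability proportional to $\exp(-\sum w_{pq}|x_p-x_q|)$. The histograms are drawn independently of the labels. Finally, each $b_p$ is drawn independently from $\theta^{\sigma_p}$. If the histograms are independent and uniform on the simplex, the joint density is proportional to $e^{-E}$.

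We consider a sequence of such models with uniformly bounded degree and $n/K\to\alpha\in(0,\infty)$. The weights may vary from edge to edge, but do not depend on the sampled colors.

**Color modeling** Bin $k$ has a *popularity* $\pi_k>0$ and a *contrast* $\xi_k\in[-1,1]$. All these variables are independent, with laws that do not depend on $k$ or $n$. We assume that $\mathbb E\pi=1$, that $\pi$ has a finite exponential moment, and that $\xi$ is symmetric and not identically zero. Put
$$\theta^\pm_k=\frac{\pi_k(1\pm\xi_k)}{Z^\pm},\qquad d=\alpha\,\mathbb E\pi^2,\qquad v=\mathbb E\xi^2,$$
where $Z^\pm$ normalizes. On the exponentially unlikely event $Z^+Z^-=0$, define the histograms arbitrarily. Camouflage corresponds to small $v$.

Let $\mathbb E_h$ refer to the law of $\xi$ reweighted by $e^{h\xi}$. We call $\xi$ *regular* if
$$\operatorname{Var}_h\xi\le v\,\bigl(1-(\mathbb E_h\xi)^2\bigr)\qquad\text{for all }h\in\mathbb R. \tag{2}$$

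**Label correlations** Let $c_{pq}=\mathbb E\sigma_p\sigma_q\ge0$, and let dist denote graph distance. Define
$$B=\lim_{R\to\infty}\lim_{n\to\infty}\frac1n\sum_{0<\operatorname{dist}(p,q)\le R}c_{pq}^2\ \in[0,\infty].$$
Sums of correlations run over ordered pairs. We assume that the inner limits exist, which holds along a subsequence. We use two decay conditions.

- **(A1)** For some $\gamma>0$ and all large $n$, $\ n^{-2}\sum_{p,q}c_{pq}\le n^{-\gamma}$.
- **(A2)** $\tau(R):=\sup_n\max_p\sum_{q:\operatorname{dist}(p,q)>R}c_{pq}^2$ tends to $0$ as $R\to\infty$.

Under (A2), the quantity $B^*=\sup_n\max_p\sum_qc_{pq}^2$ is finite, $B=\lim\frac1n\sum_{p\ne q}c_{pq}^2$, and (A1) follows by Cauchy–Schwarz.

The *overlap* of an estimate $\hat\sigma\in\{\pm1\}^V$ is $\operatorname{ov}=\langle\hat\sigma,\sigma\rangle/n$. The fraction of correct labels is $(1+\operatorname{ov})/2$.

**Theorem 2.1.** *Let $\lambda=dv^2B$.*

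*(a) Suppose that (A2) holds, $\xi$ is regular and $\lambda<1$. Let $S\subseteq V$ be a deterministic set of seeds with $\limsup|S|/n\le\varepsilon$. Every estimator that sees the image and the labels on $S$ satisfies*
$$\limsup_{n\to\infty}\ \mathbb E\operatorname{ov}\le\sqrt{\frac{\varepsilon B^*(1+dv^2)}{1-\lambda}} .$$
*If $|S|=o(n)$, then $\operatorname{ov}\to0$ in probability.*

*(b) Suppose that (A1) holds and $1<\lambda\le\infty$. There are constants $R,\delta>0$ and a randomized algorithm with the following property. Given the image and the numbers $c_{pq}$ for $\operatorname{dist}(p,q)\le R$, it uses $n^{1+o(1)}$ arithmetic operations and achieves $|\operatorname{ov}|\ge\delta$ with probability $1-o(1)$. Given also the labels of any prescribed $\lceil\sqrt{\log n}\rceil$ pixels, it achieves $\operatorname{ov}\ge\delta$ with probability $1-o(1)$.*

Independent Dirichlet$(a,\dots,a)$ histograms are obtained by normalizing independent Gamma$(a)$ variables $G_k^\pm$. They fit the model with $\pi=(G^++G^-)/2a$ and $\xi=(G^+-G^-)/(G^++G^-)$. These two variables are independent, $\mathbb E\pi^2=1+1/(2a)$, and $v=1/(2a+1)$. Lemma 3.3 shows that $\xi$ is regular. In this case
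$$\lambda=\frac{\alpha B}{2a(2a+1)} .$$
The flat prior $a=1$ gives the value of $K_c$ in the abstract.

**Related work** The bias of energy (1) is studied further in [7]. Aue and Lee [4] prove consistency of segmentation by information criteria for piecewise constant images with additive noise. Neto, Felzenszwalb and Vazquez [19] estimate appearance models directly from color co-occurrences. These works do not give a recovery threshold when the number of bins grows with the image, and we know of no earlier one for an Ising prior on a grid.

The condition $\lambda>1$ is of Kesten–Stigum type [13]. The closest result is the threshold for the two-community stochastic block model, predicted in [9] and proved by Mossel, Neeman and Sly [17, 18] and Massoulié [15]. A version of that model is the special case in which $(V,N)$ is a perfect matching with equal weights, $\pi=1$ and $\xi=\pm1$. Bins then play the role of vertices, and matched pixels form edges. Algorithms above such thresholds are known for hypergraphs and other models with independent factors [14, 21]. Matching impossibility results are more delicate and can fail for large factors [12]. In our setting the labels form one connected field, which may have loops of all sizes and an arbitrarily large correlation length.

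We follow [17] in deriving impossibility from a tree. Our information inequality is an analogue for general ferromagnets of the tree inequality of Evans, Kenyon, Peres and Schulman [11]; see also [1]. It rests on a correlation inequality of Ding, Song and Sun [10], which was used to control covariances under Gaussian reweighting in [6]. The algorithm combines self-avoiding walks, as in [15], with data splitting, as in [2].

## 3. An information inequality for graphs with loops

A channel with input $s\in\{\pm1\}$ is *symmetric* if some involution of its outputs exchanges the two output laws. Its *information* is $I=\mathbb E\,U^2$, where $U=\mathbb E[s\mid\text{output}]$ and $s$ is uniform. The statistic $U$ is sufficient. Its law $\nu$ is symmetric, and its law given $s$ is $(1+su)\,\nu(du)$.

**Lemma 3.1.** *Let $X$ be bounded with mean zero, and let $s_1,\dots,s_m$ be spins. Suppose that for each $j$,*
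$$|\operatorname{Cov}(X,s_j)|\le c_j\operatorname{Var}(s_j) \tag{3}$$
*under every reweighting of the joint law by $\prod_{i<j}(1+u_is_i)$ with $u_i\in[-1,1]$. Observe the spins through independent symmetric channels with informations $I_j$. Then*
$$\mathbb E\bigl(\mathbb E[X\mid\text{outputs}]\bigr)^2\le\sum_jc_j^2I_j .$$

*Proof.* Reveal the statistics $U_1,\dots,U_m$ in order. Before step $j$, the posterior is one of the reweighted laws in the statement. Let $z$ be the mean of $s_j$ under this posterior, and let $C=\operatorname{Cov}(X,s_j)$. If $|z|=1$, the step changes nothing.

Otherwise $U_j$ has conditional law $(1+uz)\nu_j(du)$, and observing $U_j=u$ changes the mean of $X$ by $uC/(1+uz)$. Since $\nu_j$ is symmetric, the expected squared change is
$$\int\frac{u^2C^2}{1+uz}\,d\nu_j=\int\frac{u^2C^2}{1-u^2z^2}\,d\nu_j\le\frac{C^2I_j}{1-z^2}\le c_j^2I_j .$$
The changes are martingale increments, so their second moments add. □

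**The labels** We use the theorem of Ding, Song and Sun [10] in the following form. Take a finite ferromagnetic Ising model with zero-field correlations $c_{pq}$, and add arbitrary external fields in $[-\infty,\infty]$ at the sites other than $q$. Then
$$0\le\mathbb E[\sigma_p\mid\sigma_q=1]-\mathbb E[\sigma_p\mid\sigma_q=-1]\le2c_{pq}. \tag{4}$$
The upper bound is their theorem with the single boundary site $q$. The lower bound is the FKG inequality.

The reweighting in lemma 3.1 is an external field. Moreover, $\operatorname{Cov}(\sigma_p,\sigma_q)$ equals $\operatorname{Var}(\sigma_q)$ times half the difference in (4). Thus (3) holds for $X=\sigma_p$ and any collection of distinct spins $\sigma_q$, with constants $c_{pq}$. This includes $q=p$.

**The bins** The same condition holds for pixels that share a bin.

**Lemma 3.2.** *Let $\xi$ be regular. Given $\xi$, let $s_0,\dots,s_m$ be independent spins with mean $\xi$. Then (3) holds for $X=s_0$ with $c_j=v$.*

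*Proof.* After reweighting, $\xi$ has a density $f\propto\prod_{i<j}(1+u_i\xi)$ with respect to its prior. We have $\operatorname{Cov}(s_0,s_j)=\operatorname{Var}_f\xi$ and $\operatorname{Var}(s_j)=1-z^2$, where $z=\mathbb E_f\xi$.

We may assume that the reweighted law is not a point mass. Then $z$ is interior to the convex hull of the support, so some density $g\propto e^{h\xi}$ also has mean $z$. Since $f$ is log-concave, the set $\{f\ge g\}\subseteq[-1,1]$ is an interval $[y_1,y_2]$. Therefore
$$(f-g)(\xi)\,(\xi-y_1)(\xi-y_2)\le0 .$$
The two laws have equal mass and mean, so integration gives $\operatorname{Var}_f\xi\le\operatorname{Var}_h\xi$. Now apply (2). □

**Lemma 3.3.** *A uniform sign is regular. So is the law with density proportional to $(1-\xi^2)^{a-1}$, for every $a>0$. If $\xi$ is regular, so is $t\xi$ for $0<t\le1$.*

*Proof.* The first and last claims follow directly from (2). For the second, let $z=\mathbb E_h\xi$. Integrating the derivative of $(\xi-z)(1-\xi^2)^ae^{h\xi}$ over $[-1,1]$ gives
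$$1-z^2-(2a+1)\operatorname{Var}_h\xi=h\operatorname{Cov}_h(\xi,\xi^2).$$
By symmetry we may take $h\ge0$. The conditional mean of $\xi$ given $|\xi|$ is $|\xi|\tanh(h|\xi|)$, which is nondecreasing in $|\xi|$. Hence the right side is nonnegative. Since $v=1/(2a+1)$, this is (2). □

## 4. The neighborhood of a pixel

In sec. 4–6, $\alpha$ and $d$ denote their values at finite $n$. Fix a radius $R$. The *patch* $W(p)$ is the ball of radius $R+1$ around $p$. Its *inner* pixels are those within distance $R$ of $p$, and the others form its *rim*. Let $D$ be a uniform bound on the size of a patch.

**Exploring the image** Start with the patch of a pixel $p$, which forms generation $0$. For each inner pixel $q$ of this patch, *open* the bin $b_q$. The other pixels in that bin are the *mates* of $q$, and their patches form generation $1$. Continue in the same way, except that in later patches the bin of the center is not opened again. Stop after listing the patches of generation $\ell$.

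The exploration is *clean* if all its patches are disjoint. In that case no bin is opened twice. Its *record* consists of the tree structure, the positions and spins in all patches, and the values $(\pi,\xi)$ of the opened bins. Mates are listed in random order.

**The tree of patches** We compare this record with one produced by the following rules, using fresh randomness at every step.

1. A patch whose center has spin $s$ has a uniform position $p\in V$. Its spins follow the Ising marginal on $W(p)$, conditioned on $\sigma_p=s$. For the first patch, $s$ is uniform.
2. A bin opened from a pixel with spin $s$ has $(\pi,\xi)$ drawn from the prior reweighted by $\pi(1+s\xi)$.
3. This bin has a Poisson$(\alpha\pi)$ number of mates, with independent spins of mean $\xi$.

The number of mates has mean $d$ and is independent of $(s,\xi)$. Given $s$, the spin of a mate has mean $vs$.

**Lemma 4.1.** *Assume (A1) and $\ell\le\log n/(\log\log n)^2$. Explore from one or two independent uniform pixels. There is a coupling with as many independent trees such that, with probability $1-n^{-\Omega(1)}$, all patches are disjoint and the records agree. With the same probability, no bin of the image holds more than $\log^3n$ pixels.*

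The proof is in the Appendix. The patches keep all their loops. Only the connections made through colors form a tree.

## 5. Impossibility below the threshold

We prove theorem 2.1(a) by showing that, for a uniform pixel $p$,
$$\limsup_{n\to\infty}\ \mathbb E\bigl(\mathbb E[\sigma_p\mid b,\sigma_S]\bigr)^2\le\frac{\varepsilon B^*(1+dv^2)}{1-\lambda}. \tag{5}$$

**Reduction to the tree** Fix $R$ and $\ell\ge1$, and explore from $p$. The colors alone determine which pixels and bins are visited. Let $H$ be the set of inner pixels of generations below $\ell$ that are not seeds, and let $\mathcal K$ be the set of opened bins. Every pixel of $H$ has its bin in $\mathcal K$.

Reveal all spins outside $H$, all popularities, and all contrasts outside $\mathcal K$. This can only increase the left side of (5). With respect to the prior of $\xi_{\mathcal K}$, the posterior density of $(\sigma_H,\xi_{\mathcal K})$ is proportional to
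$$\Pr(\sigma)\prod_{q:\,b_q\in\mathcal K}(1+\sigma_q\xi_{b_q})\ \cdot\ (Z^+)^{-n^+}(Z^-)^{-n^-}, \tag{6}$$
where $n^\pm$ counts the spins of each sign.

If the exploration is clean, $\Pr(\sigma)$ factorizes over the patches as a function of $\sigma_H$, because the rims are revealed. The part of (6) before the dot is then exactly the posterior in the tree, given the spins of the rims, the seeds and the last generation.

For the remaining factor, write $\zeta=\sum\pi_k\xi_k/\sum\pi_k$ and $\bar\sigma=\frac1n\sum\sigma_q$. Up to a revealed constant, its logarithm is
$$-\frac n2\Bigl[\log(1-\zeta^2)+\bar\sigma\log\frac{1+\zeta}{1-\zeta}\Bigr].$$
Both $\zeta$ and $\bar\sigma$ tend to zero in probability, the latter by (A1). By lemma 4.1, $|H|$ and $\sum_{k\in\mathcal K}\pi_k$ are bounded in probability. Changing the hidden variables therefore moves $\zeta$ and $\bar\sigma$ by $O_P(1/n)$. Near the origin, the gradient of the bracket is $O(|\zeta|+|\bar\sigma|)$. So the factor is constant up to $1+o_P(1)$, uniformly over the hidden variables.

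By lemma 4.1, it now suffices to bound the second moment of the posterior mean in the tree.

**The recursion** Consider a patch other than the first, with $j$ generations below it. The revealed data in this patch and its descendants are the output of a channel whose input is the spin of the center. Flipping all spins and contrasts shows that the channel is symmetric. Let $I_j$ be its information, so that $I_0=1$.

Let $q$ be a pixel of this patch from which a bin is opened. Condition on the popularity of the bin and on the number of mates, and apply lemmas 3.1 and 3.2. After averaging, the data below $q$ carry information at most $dv^2I_{j-1}$ about $\sigma_q$. Rim pixels and seeds are observed with information $1$.

Given the spins of the patch, these channels are independent, and each depends only on its own input. Condition on the position $p$ of the patch and apply lemma 3.1 with (4). Averaging over $p$ gives
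$$I_j\le\frac1n\sum_p\Bigl[dv^2I_{j-1}\sum_{0<\operatorname{dist}(p,q)\le R}c_{pq}^2+\sum_{\operatorname{dist}(p,q)>R}c_{pq}^2+\sum_{q\in S}c_{pq}^2\Bigr].$$
With $e=\tau(R)+\varepsilon B^*$, it follows that
$$I_j\le\lambda I_{j-1}+e+o(1),\qquad I_{\ell-1}\le\lambda^{\ell-1}+\frac e{1-\lambda}+o(1).$$

In the first patch the bin of the center is opened as well. The information about that center is thus at most $(\lambda+dv^2)I_{\ell-1}+e+o(1)$. Letting $n$, then $\ell$, then $R$ tend to infinity proves (5).

The bound on $\mathbb E\operatorname{ov}$ follows by Cauchy–Schwarz. Finally, for independent uniform $p$ and $q$,
$$\mathbb E\operatorname{ov}^2=\mathbb E\,\hat\sigma_p\hat\sigma_q\sigma_p\sigma_q\le\mathbb E\,\bigl|\mathbb E[\sigma_p\mid b,\sigma_{S\cup\{q\}}]\bigr| .$$
If $|S|=o(n)$, apply (5) to $S\cup\{q\}$, with the worst $q$ for each $n$. The right side tends to zero. □

## 6. An iterative algorithm above the threshold

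Like an EM scheme, the algorithm alternates between scoring pixels and forming histograms. Each step reads the colors of a new group of pixels, which makes its errors independent of the past. Splitting the image in this way loses signal. We make up for the loss with one fixed linear operator, built from most of the image and reused in every round.

### 6.1. The algorithm

Let $A_{pq}=c_{pq}$ for $0<\operatorname{dist}(p,q)\le R$, and $A_{pq}=0$ otherwise. For a small $\epsilon_0>0$, put
$$\beta_1=\frac1n\sum A_{pq}c_{pq},\qquad\beta_2=\frac1n\sum A_{pq}^2,\qquad d'=(1-\epsilon_0)^2d,\qquad\rho=\frac{d'v^2\beta_1^2}{\beta_2}.$$
Since $\lambda>1$, we can fix $R$ and $\epsilon_0$ so that $\lim\rho>1$. The proof also applies to any other symmetric $A$ with entries in $[0,1]$ and the same restriction on its support, provided that $\beta_1,\beta_2$ have positive limits and $\lim\rho>1$.

Set
$$\ell=\Bigl\lfloor\frac{\log n}{(\log\log n)^2}\Bigr\rfloor,\qquad T=\lceil(\log\log n)^3\rceil,\qquad\eta=\frac{\epsilon_0}{2T},\qquad M=\eta\beta_1(d'v\beta_1)^\ell .$$
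Both $M$ and $1/M$ are at most $n^{o(1)}$. We write $X\lesssim Y$ for $X\le(\log\log n)^{O(1)}Y$.

Let $S$ be a prescribed set of $\lceil\sqrt{\log n}\rceil$ pixels, and assume for now that their labels are known. Assign every other pixel independently to $V_0$, with probability $1-\epsilon_0$, or to one of the *groups* $P_1,Q_1,\dots,P_T,Q_T$, with probability $\eta$ each. For a group $Q$, let $\Pi_Q$ be the orthogonal projection of $\mathbb R^V$ onto the vectors that are supported on $Q$ and sum to zero.

A *walk* is a sequence of distinct pixels $p_0,q_0,\dots,p_\ell,q_\ell$ such that, for $1\le i\le\ell$, the pixels $q_{i-1}$ and $p_i$ lie in $V_0$ and share a bin. Its weight is $\prod_{i=0}^\ell A_{p_iq_i}$. Let $L_{pq}$ be the total weight of the walks from $p$ to $q$. The matrix $L$ is symmetric and uses only colors in $V_0$.

For $u\in\mathbb R^V$ and $F\in\mathbb R^K$ define
$$\operatorname{Hist}(u)_k=\sum_{p:\,b_p=k}u_p,\qquad\operatorname{Score}_Q(F)=\frac1M\,L\,\Pi_Q\,(F_{b_q})_{q\in V}.$$
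Start with $F^1=\operatorname{Hist}(\sigma\mathbf 1_S)$ and iterate
$$u^t=\operatorname{Score}_{Q_t}(F^t),\qquad F^{t+1}=\operatorname{Hist}(\Pi_{P_t}u^t).$$
The output is a rounding of $u^T$, described in sec. 6.3.

We abort if some bin holds more than $\log^3n$ pixels of $V_0$. Otherwise each pixel starts at most $(D\log^3n)^{\ell+1}=n^{o(1)}$ walks of nonzero weight. The computation therefore takes $n^{1+o(1)}$ operations.

### 6.2. The walk operator

For a group $Q$, let $s_Q=L\Pi_Q\sigma/M$. The next lemma says that $L/M$ retains the signal while strongly shrinking independent noise.

**Lemma 6.1.** *There is a constant $C$ such that, with probability $1-o(1)$, all groups $P,Q$ satisfy*
$$\|s_Q\|^2\le Cn,\qquad\langle s_Q,\sigma\rangle\ge\frac n2,\qquad\langle s_Q,\Pi_P\sigma\rangle\ge\frac{\eta n}2,\qquad\sum_{p,q}L_{pq}^2\lesssim nM^2\rho^{-\ell}. \tag{7}$$

*Proof.* Let $X(p)=\sum_{q\in Q}L_{pq}\sigma_q$ and $Y(p)=\sum_qL_{pq}^2$. Give the pixels of the tree independent group assignments. Lemma 4.1 remains valid with these marks, since the tree meets $S$ with probability at most $n^{-1+o(1)}$. In a clean exploration, walks from the first center descend the tree, and distinct walks have distinct endpoints.

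*Moments in the tree.* Let $X_j,Y_j$ be the corresponding tree quantities for walks through $j$ bins. Then $X_0=\sum_{q\in Q}A_{pq}\sigma_q$ and
$$X_j=\sum_{q\in V_0}A_{pq}\sum_{\text{mates }p'\in V_0\text{ of }q}X_{j-1}(p').$$
Rules 1–3 give, by induction,
$$\mathbb E[X_j\mid\sigma_p]=\sigma_pM_j,\qquad M_j=\eta\beta_1(d'v\beta_1)^j,\qquad\mathbb EY_j=\beta_2(d'\beta_2)^j .$$
Subtrees of distinct mates are independent given the spins of those mates. By symmetry, the second moment of $X_{j-1}$ does not depend on the spin of its center. The total number of mates attached to a patch has a bounded second moment. Separating diagonal and off-diagonal terms, we get
$$\mathbb EX_j^2\le d'\beta_2\,\mathbb EX_{j-1}^2+O(M_{j-1}^2).$$
Divide by $M_j^2$ and iterate. Since $|X_0|\le D$,
$$\frac{\mathbb EX_\ell^2}{M^2}\le\frac{D^2\rho^{-\ell}}{\eta^2\beta_1^2}+O\Bigl(\sum_{j\ge0}\rho^{-j}\Bigr)=O(1).$$
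Also $\mathbb EY_\ell\lesssim M^2\rho^{-\ell}$.

*Transfer to the image.* Let $f(p)$ be one of
$$X(p)^2,\qquad \sigma_pX(p),\qquad \mathbf 1_P(p)\,\sigma_pX(p),\qquad Y(p).$$
Their tree means are $O(M^2)$, $M$, $\eta M$ and $\mathbb EY_\ell$. Let $n^{-\gamma'}$ bound the failure probability in lemma 4.1, and clip $f$ at $\pm n^{\gamma'/10}$.

In the image, clipping changes nothing when all bins hold at most $\log^3n$ pixels. In the tree, $|f|$ is at most the square of the number of pixels. That number has fourth moment $e^{O(\ell)}=n^{o(1)}$, so clipping changes the mean by $n^{-\Omega(1)}$.

By lemma 4.1 with one starting pixel, the expectation of the clipped average $\frac1n\sum_pf(p)$ is within $n^{-\Omega(1)}$ of the tree mean. By the same lemma with two starting pixels, its variance is $n^{-\Omega(1)}$. Chebyshev's inequality and a union bound show that all $O(T^2)$ averages are within $n^{-\Omega(1)}$ of their tree means, with probability $1-o(1)$.

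*Centering.* By (A1), $\mathbb E(\sum_{q\in Q}\sigma_q)^2\le n^{2-\gamma}$. Hence, with probability $1-o(1)$, the mean spin of every group is $n^{-\Omega(1)}$ in absolute value. The row sums of $L$ are at most $n^{o(1)}$, so $s_Q$ differs from $X/M$ by $n^{-\Omega(1)}$ in each entry. Likewise $\Pi_P\sigma$ differs from $\sigma\mathbf 1_P$ by $n^{-\Omega(1)}$ in each entry. This gives (7). □

### 6.3. Convergence

Write $\theta^\pm=\bar\theta\pm\Delta$, so that $|\Delta_k|\le\bar\theta_k$. Since $Z^\pm/K\to1$ in probability, we have $\bar\theta_k=\pi_k(1+o(1))/K$ and $\Delta_k=\pi_k(\xi_k+o(1))/K$, uniformly in $k$. Thus, with probability $1-o(1)$,
$$\begin{gathered}K\|\Delta\|^2=v\,\mathbb E\pi^2+o(1),\qquad K\langle\Delta,\bar\theta\rangle=o(1),\\ \sum\bar\theta_k^2=O(n^{-1}),\qquad\sum\bar\theta_k^3=O(n^{-2}),\qquad\max\bar\theta_k=O(n^{-1}\log^2n).\end{gathered} \tag{8}$$

From now on, condition on $\sigma$, $\theta^\pm$, the groups and the colors in $V_0$, and assume (7) and (8). The remaining colors are independent, with laws $\theta^{\sigma_p}$. We measure progress by
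$$\kappa(u)=\frac{\langle u,\sigma\rangle^2}{n\|u\|^2},\qquad r(F)=\frac{\langle F,\Delta\rangle^2}{\|F\|_*^2},\qquad\text{where }\ \|F\|_*^2=\sum_k\Bigl(\bar\theta_k+\frac1K\Bigr)F_k^2 .$$
Let $r_0=(\log n)^{1/3}/n$.

**Lemma 6.2.** *Each of the following holds with probability $1-O(T^{-2})$ over the colors that the step reads.*

*(i) Let $F$ be fixed, with $\langle F,\Delta\rangle>0$ and $r(F)\ge r_0$. Then $u=\Pi_P\operatorname{Score}_Q(F)$ satisfies $\langle u,\sigma\rangle>0$ and $\kappa(u)\gtrsim\min\{1,\rho^\ell r(F)\}$.*

*(ii) Let $u$ be fixed and supported outside $V_0$, with $|\langle u,\mathbf 1\rangle|\le\langle u,\sigma\rangle$ and $\kappa(u)\ge r_0$. Then $F=\operatorname{Hist}(u)$ satisfies $\langle F,\Delta\rangle>0$ and $r(F)\gtrsim\kappa(u)$.*

*Proof.* (i) Let $g=\langle F,\Delta\rangle$. For $q\in Q$ we have $F_{b_q}=\langle F,\bar\theta\rangle+g\sigma_q+e_q$. The errors $e_q$ are independent and centered, with variance at most $2\|F\|_*^2$. By (7),
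$$\operatorname{Score}_Q(F)=g\,s_Q+\frac{L\Pi_Qe}M,\qquad\mathbb E\Bigl\|\frac{L\Pi_Qe}M\Bigr\|^2\lesssim n\rho^{-\ell}\|F\|_*^2 . \tag{9}$$
Markov's inequality gives $\|u\|^2\lesssim n(g^2+\rho^{-\ell}\|F\|_*^2)$ with the required probability.

Since $L$ is symmetric,
$$\langle u,\sigma\rangle=g\langle s_Q,\Pi_P\sigma\rangle+\langle e,\Pi_Qs_P\rangle .$$
The first term is at least $g\eta n/2$. The second is centered, with variance $O(n\|F\|_*^2)$. Hence $\langle u,\sigma\rangle\ge g\eta n/4$, except with probability $O(1/(\eta^2nr_0))=o(T^{-2})$. The two bounds give (i).

(ii) We have $\mathbb EF=\langle u,\mathbf 1\rangle\bar\theta+\langle u,\sigma\rangle\Delta$. By (8),
$$\mathbb E\langle F,\Delta\rangle=\Omega(\langle u,\sigma\rangle/n),\qquad\operatorname{Var}\langle F,\Delta\rangle\le2\|u\|^2\sum\bar\theta_k^3=O(\|u\|^2/n^2).$$
So $\langle F,\Delta\rangle=\Omega(\langle u,\sigma\rangle/n)$, except with probability $O(1/(nr_0))$.

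Next, $\mathbb EF_k^2\le2\bar\theta_k\|u\|^2+4\bar\theta_k^2\langle u,\sigma\rangle^2$. Together with (8) and $\langle u,\sigma\rangle^2\le n\|u\|^2$, this gives $\mathbb E\|F\|_*^2=O(\|u\|^2/n)$. Markov's inequality completes the proof. □

*Proof of theorem 2.1(b).* Each step reads new colors, so lemma 6.2 applies conditionally on the earlier steps. All steps succeed with probability $1-O(1/T)$.

The starting vector has $\kappa(\sigma\mathbf 1_S)=|S|/n$, so $r(F^1)\ge r_0$ for large $n$. For some $\omega=(\log\log n)^{O(1)}$, each round gives
$$r(F^{t+1})\ge\omega^{-1}\min\{1,\rho^\ell r(F^t)\}.$$
For large $n$ we have $\rho^\ell/\omega\ge\rho^{\ell/2}$ and $\rho^{\ell(T-1)/2}\ge n$. The hypotheses of the lemma therefore persist, and $r(F^T)\ge1/\omega$.

In the last step, (9) now shows that the noise has norm $o(g\sqrt n)$ with probability $1-o(1)$. By (7),
$$\langle u^T,\sigma\rangle\ge\delta_0\sqrt n\,\|u^T\|\qquad\text{with }\delta_0=1/(3\sqrt C).$$

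**Rounding** Scale $u^T$ to have squared norm $n$, and clip its entries to $[-2/\delta_0,2/\delta_0]$. This changes its inner product with $\sigma$ by at most $\delta_0n/2$. Draw the $\hat\sigma_p$ independently, with means equal to $\delta_0/2$ times the clipped entries. Then $\operatorname{ov}\ge\delta_0^2/5$ with probability $1-o(1)$.

**Removing the seeds** Run the iteration for all $2^{|S|}=n^{o(1)}$ labelings of $S$, using the same groups. Discard the runs with $F^T=0$. Scale the others so that $\sum_k(F^T_k)^2=K$, and keep the run whose final vector $u^T$ has the largest norm.

By (8), every run has $1\le\|F^T\|_*^2=O(\log^2n)$. Sum the noise bound in (9) over all runs and apply Markov's inequality. Since $2^{|S|}=\rho^{o(\ell)}$, with probability $1-o(1)$ every final vector lies within distance $\sqrt n\,\rho^{-\ell/4}$ of its signal term $g\,s_{Q_T}$.

The run with the true labels has $g\gtrsim1$, and $\|s_{Q_T}\|\ge\sqrt n/2$. So the selected vector has norm $\gtrsim\sqrt n$, and its noise is negligible in comparison. Its direction is that of $\pm s_{Q_T}$, up to $o(1)$. The same rounding gives $|\operatorname{ov}|\ge\delta_0^2/5$. □

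## 7. Model properties and limitations

**Pixel grids** Take square boxes in $\mathbb Z^2$ with free boundary and fixed translation-invariant weights on the 4- or 8-connected grid. By the Griffiths inequalities, $c_{pq}$ is at most the infinite-volume free correlation $c(q-p)$, and converges to it away from the boundary. Hence
$$B=\sum_{z\ne0}c(z)^2,$$
and (A2) holds whenever this sum is finite. That is the case throughout the subcritical regime, where even $\sum_zc(z)$ is finite [3]. For $A$ one can use a fixed finite table of approximations to $c(z)$.

**Corollary 7.1.** *Consider the 4-connected square grid with constant weight $w$ and independent uniform histograms. Let $w_c=\log(1+\sqrt2)$. For $w<w_c$, the conclusion of theorem 2.1(a) holds if $\alpha B<6$, and that of theorem 2.1(b) holds if $\alpha B>6$. For $w=w_c$, the latter holds for every $\alpha>0$.*

*Proof.* The Ising coupling is $w/2$, so $w_c$ is the critical weight. The subcritical case was treated above. At $w_c$ we have $c(z)\asymp|z|^{-1/4}$ [16], which gives (A1) and $B=\infty$. □

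**The role of regularity** Part (b) holds for every symmetric contrast law. Part (a) can fail when a small fraction of the colors carries all the contrast. The mechanism is familiar from block models with many communities [5].

**Proposition 7.2.** *There are models satisfying (A2), with $\lambda$ arbitrarily small, in which exhaustive search without seeds keeps $|\operatorname{ov}|$ above a positive constant with probability $1-o(1)$.*

*Proof.* Let $(V,N)$ be a perfect matching with correlation $1/2$ on each edge. Let $\pi=1$. Let $\xi$ be a uniform sign with probability $t$, and zero otherwise. Take $\alpha=C_0t^{-1}\log(1/t)$ for a large absolute constant $C_0$. Then $\lambda=\alpha t^2/4$ tends to zero with $t$.

Let $\mathcal Y$ consist of the vectors $y\in\{0,\pm1\}^K$ with sum zero and at most $2tK$ nonzero entries. Then $\log|\mathcal Y|=O(tK\log(1/t))$. With probability $1-o(1)$, we have $\langle y,\bar\theta\rangle=o(1)$ for all $y\in\mathcal Y$, and $\langle y,\Delta\rangle=t-o(1)$ for some $y\in\mathcal Y$. Condition on such histograms and put
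$$J(y)=\frac2n\sum_{(p,q)\in N}y_{b_p}y_{b_q},\qquad J'(y)=\frac1n\sum_p\sigma_py_{b_p}.$$
These are averages over $n/2$ independent pairs. Their means are $\frac12\langle y,\Delta\rangle^2+o(1)$ and $\langle y,\Delta\rangle$. Their terms are bounded, with second moments $O(t^2)$ and $O(t)$.

By Bernstein's inequality, the deviations are at most $t^2/8$ and $t/4$, except with probability $e^{-\Omega(t^2n)}$. For large $C_0$, a union bound makes this true for all of $\mathcal Y$ with probability $1-o(1)$. A maximizer $y$ of $J$ then has $|\langle y,\Delta\rangle|\ge t/\sqrt2-o(1)$, so $|J'(y)|\ge0.45t$ for large $n$. Output $y_{b_p}$ where it is nonzero, and a random sign elsewhere. This gives $|\operatorname{ov}|\ge t/3$ with probability $1-o(1)$. □

## 8. Conclusions and future work

For Ising labels with uniformly square summable correlations, regular random histograms and $K=\Theta(n)$ bins, the number $dv^2B$ decides whether an image can be segmented better than chance without knowing its appearance. The geometry and the weights enter only through $B$.

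Several questions remain. We have not treated $\lambda=1$, and we do not determine the best overlap above the threshold. Weights computed from the observed colors, and strokes placed by a user who sees the object, lie outside the model. It would also be useful to know how close the global minimizer of (1) comes to the threshold.

## Appendix: Proof of lemma 4.1

We may assume $\gamma\le1$. Let $m=(2D\log^3n)^{\ell+2}=n^{o(1)}$. By the exponential moment of $\pi$, Chebyshev's inequality and (A1), the event
$$\max_k\pi_k\le\log^2n,\qquad|Z^\pm/K-1|\le n^{-1/4},\qquad|\bar\sigma|\le n^{-\gamma/3}$$
has probability $1-n^{-\Omega(1)}$. Call it $\mathcal G$.

On $\mathcal G$, each bin has expected size $O(\log^2n)$, so a Chernoff bound gives the claim about bin sizes. In the same way, with probability $1-n^{-\Omega(1)}$ no bin of the trees has more than $\log^3n$ mates, and the trees contain at most $m$ pixels.

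**Sampling with replacement** Condition on labels and bin parameters satisfying $\mathcal G$. Define an *ideal* exploration as follows. The bin $k$ opened from $q$ is a fresh sample from $\theta^{\sigma_q}$. The numbers of mates with spins $\pm1$ are independent Poisson variables with means $\alpha\pi_k(1\pm\xi_k)/2$. Each mate is an independent uniform pixel of the required spin, and its patch is read from $\sigma$.

Suppose that the real exploration has so far met at most $m$ pixels, in disjoint patches, and has opened a set $O$ of bins. The pixels outside these bins have independent colors, with laws $\theta^{\sigma_p}$ conditioned to avoid $O$. We compare the next step of the two explorations.

- The laws of the next bin differ in total variation by at most $\theta^{\sigma_q}(O)=O(m\log^2n/n)$.
- The real numbers of mates are independent binomials. Their success probabilities are $O(\log^2n/n)$, and their means are within $n^{-\Omega(1)}$ of the ideal means. By Poisson approximation, the laws differ by $n^{-\Omega(1)}$.
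- The real mates of a given spin are sampled without replacement from all but at most $m$ pixels of that spin. As long as the size bound $m$ holds, sampling them as in the ideal exploration costs $O(m^2/n)$.

There are at most $m$ steps. So the two explorations can be coupled with failure probability $n^{-\Omega(1)}$, until patches overlap or the size bound is exceeded.

**Two streams** The ideal exploration can be generated from a stream of independent uniform pixels $p_i$ and a stream of independent uniform bins $k_i$. The starting pixels are the first entries of the pixel stream. To obtain a pixel of spin $s$, scan that stream until one appears. To sample from $\theta^s$, scan the bin stream and accept $k_i$ with probability
$$\min\Bigl\{1,\ \frac{\pi_{k_i}(1+s\xi_{k_i})}{2\log^2n}\Bigr\}.$$
On $\mathcal G$ this is exact. The record is then a function of auxiliary independent randomness and of the two sequences
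$$(p_i,\sigma_{W(p_i)})_i,\qquad(\pi_{k_i},\xi_{k_i})_i .$$

Now remove the conditioning, and keep the first $m'=\lceil m\log^5n\rceil$ entries of each sequence. The two sequences are independent of each other. The bin indices are distinct except with probability $O(m'^2/K)$. When they are distinct, the entries of the second sequence are independent samples from the prior.

For the first sequence we use (4). Let $W$ and $W'$ be disjoint sets of pixels. Take two conditionings of $\sigma_{W'}$ that differ only at one site $y$, and sample the spins of $W$ one at a time under both. While the samples agree, the conditional probabilities at the next site $x$ differ by at most $c_{xy}$. Now change the sites of $W'$ one by one, and average over the second conditioning. For every value of $\sigma_{W'}$ we obtain
$$\bigl\|\operatorname{Law}(\sigma_W\mid\sigma_{W'})-\operatorname{Law}(\sigma_W)\bigr\|_{TV}\le\sum_{x\in W}\sum_{y\in W'}c_{xy}.$$

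Consequently, given the positions $p_i$, the joint law of the patches differs from the product of their marginals by at most
$$\sum_{i<j}\ \sum_{x\in W(p_i)}\ \sum_{y\in W(p_j)}c_{xy}.$$
This sum is at least $1$ if two patches overlap, because $c_{xx}=1$. Each pixel lies in at most $D$ patches, so by (A1) the expectation of the sum is at most $m'^2D^2n^{-\gamma}=n^{-\Omega(1)}$. With this error, the first sequence can be replaced by independent entries, and its patches are disjoint.

With independent entries, scanning the pixel stream gives rule 1 of sec. 4. Scanning the bin stream gives rule 2, apart from the contribution of $\pi>\log^2n$, which is smaller than any power of $1/n$. The Poisson counts give rule 3. Each trial succeeds with probability $\Omega(\log^{-2}n)$, so $m'$ entries of each stream suffice except with probability $n^{-\Omega(1)}$. Adding the errors proves the lemma. □
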